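# Dynamic Event-Triggered Resource Allocation under Arbitrary Finite Delays, with an Asymptotically Optimal Mismatch–Time Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the resource allocation problem (RAP) when messages suffer arbitrary, unknown, finite delays. The costs are scalar, smooth and strongly convex, the graph is undirected and connected, and the initial allocation is feasible. First, a one-to-one dynamic event-triggered (DET) algorithm is shown to converge for every delay pattern, with prescribed inter-event times and a supply–demand mismatch that never exceeds a prescribed $\delta>0$. Convergence is exponential if the delays are bounded, and the bound need not be known. Second, we consider any deterministic algorithm that keeps this tolerance under all delays and leaves an optimal initial allocation unchanged. When the delays equal given edge lengths, such an algorithm needs time $W/\delta-O(1)$ to reach accuracy $\delta$, even with a common clock. Here $W$ is the transport distance between the initial and optimal allocations. With unit lengths, the same bound holds for the number of messages. Third, a variant of the DET algorithm attains $W/\delta+O(\delta^{-2/3})$ in both measures, so the leading term is exact on every instance.

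**Keywords:** resource allocation problem; dynamic event-triggered; unbounded delays; constraint violation; optimal transport; lower bound

## 1. Introduction

In a distributed RAP, agents share a fixed demand so as to minimize the sum of their private costs. When the allocation is applied while it is being computed, as in economic dispatch, supply and demand must stay balanced during the transient. Algorithms driven by differences of marginal costs have this property [2], and DET strategies [3] reduce their communication.

Guo, Chen, Yue, Jiang and Chen [1] gave each directed link its own triggering sequence, which they call the one-to-one strategy. Their main result, Theorem 2 of [1], establishes asymptotic convergence without Zeno behavior for quadratic costs, under two inequalities on the trigger parameters. The trigger reads the current marginal cost of the neighbor, and the balance relies on instantaneous delivery. No rate or uniform inter-event time is given.

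Stronger results are known without delays. Exponential convergence of an event-triggered RAP algorithm was proved in [4]. The recent DET algorithm of [5] handles smooth convex costs on switching graphs and converges linearly under strong convexity. Positive minimum inter-event times were obtained for consensus in [6] and for edge-based observers in [7].

With delays, the closest results are those of Doostmohammadian and coauthors [8–10]. They keep the balance exactly, but need symmetric delays or a known delay bound. Algorithms with delay-free parameters exist for consensus optimization [11], where no demand constraint has to be protected. To our knowledge, these lines of work leave open how well the balance can be kept when nothing is known about the delays, and at what cost. Our contributions, for scalar, smooth and strongly convex costs on a connected undirected graph with a feasible start, are as follows.

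1. Theorem 1 strengthens the guarantees of Theorem 2 of [1] by means of a new one-to-one DET algorithm. It allows unbounded and asymmetric delays, arbitrary trigger parameters and prescribed inter-event times, and it does not monitor the neighbors. The mismatch is at most $\delta$, and it is zero when there are no delays. Bounded delays give exponential convergence without retuning.
2. Theorem 2 bounds from below the time and communication of every deterministic algorithm that keeps the tolerance under all delays and does not disturb an optimal start. The bound holds on each instance, with a common clock and messages of any size.
3. Theorem 3 attains this bound as $\delta\to0$, including its constant, without a central node.

Several tools are borrowed. Limiting unacknowledged changes to protect a linear constraint is the idea of the demarcation protocol [12]. Treating messages in transit as weighted virtual agents comes from ratio consensus [13], and arguing with gaps between sorted values comes from averaging [14]. The impossibility of exact coordination over unreliable links is classical [15], and Varghese and Lynch [16] proved an inverse relation between rounds and disagreement probability for coordinated attack. We use their kind of indistinguishability argument, together with logical clocks [17]. The new step is to average truncated runs along a dual transport potential, which gives the exact constant on every graph.

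Section 2 fixes the model. Section 3 presents the DET algorithm, and Section 4 proves the lower bound and attains it. Section 5 works out an example, and Section 6 concludes.

**Notation 1.** We write $\ln^+a=\max\{0,\ln a\}$. The projection of $a$ onto $[-b,b]$ is $\operatorname{sat}_b(a)$, and $\operatorname{soft}_b(a)=a-\operatorname{sat}_b(a)$. A superscript $+$ on a state variable denotes its value just after an event.

## 2. Preliminaries

### 2.1. Algebraic Graph Theory

Let $\mathcal G$ be a simple, connected, undirected graph with nodes $1,\dots,n$, where $n\ge2$. It has $m$ edges and neighbor sets $\mathcal N_i$. Orient the edges arbitrarily and let $B$ be the incidence matrix, so that $(By)_i$ is the net outflow from $i$ under a flow $y\in\mathbb R^m$.

Each edge $e=\{i,j\}$ has a length $\ell_e=\ell_{ij}>0$, which may be read as a nominal delay or as the price of a message. Let $\Delta$ be the diameter for these lengths and put $\|y\|_\ell=\sum_e\ell_e|y_e|$. For $b$ with $\sum_ib_i=0$, linear programming duality gives the transport norm

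$$
\mathcal W(b)=\min_{By=b}\|y\|_\ell=\max\{u^\top b:\ |u_i-u_j|\le\ell_{ij}\text{ on all edges},\ \|u\|_\infty\le\Delta/2\}. \tag{1}
$$

The restriction $\|u\|_\infty\le\Delta/2$ loses nothing, because a constant can be added to $u$.

### 2.2. Problem Statement

The RAP is

$$
\min_{x\in\mathbb R^n}F(x)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^nx_i=D. \tag{2}
$$

**Assumption 1.** The graph is as in Section 2.1, and the initial allocation satisfies $\sum_ix_i^0=D$.

**Assumption 2.** Each $f_i$ is differentiable, and the difference quotients of $f_i'$ lie in $[\mu,L_i]$, where $\mu>0$. We put $L=\max_iL_i$.

**Assumption 3.** Messages travel along edges, and each arrives after a finite nonnegative delay. The delays are otherwise arbitrary, and messages may overtake one another.

Problem (2) has a unique solution $x^*$, with $f_i'(x_i^*)=\lambda$ for a common $\lambda$. Put

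$$
W=\mathcal W(x^0-x^*).
$$

Simultaneous events are processed one at a time, and values at time $t$ are those after all events at $t$.

By an *algorithm* we mean a deterministic rule that sends finitely many messages in bounded time intervals. The allocation of agent $i$ and its transmissions may depend on $f_i$, on the exact time, and on the messages it has received and their arrival times. They may also depend on all data other than the remaining costs and the delays, including $\mathcal G$, $\ell$, $x^0$, $\mu$ and all $L_j$.

**Definition 1.** An algorithm is *$\delta$-safe* if the following hold for all costs and delays allowed by Assumptions 2 and 3:

- **(S1)** $|\sum_ix_i(t)-D|\le\delta$ for all $t\ge0$.
- **(S2)** If $x^0$ is optimal, then $x(t)=x^0$ for all $t\ge0$.

**Definition 2.** The settling time of a run is

$$
T_\varepsilon=\inf\{T\ge0:\ \|x(t)-x^*\|_1\le\varepsilon\text{ for all }t\ge T\}.
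$$

Its communication cost $Q_\varepsilon$ is the sum of $\ell_e$ over all messages sent in $[0,T_\varepsilon]$, with $Q_\varepsilon=\infty$ if $T_\varepsilon=\infty$. For unit lengths, $Q_\varepsilon$ counts messages.

**Remark 1.** Delays do more than slow down the algorithm of [1],
$$\dot x_i=\sum_ja_{ij}(\hat\phi_j^i-\hat\phi_i^j).$$
Suppose that agent $i$ sees the held marginal cost $\hat\phi_j^i$ with a constant delay $d_{ij}$, and uses $f_j'(x_j^0)$ until time $d_{ij}$. Summing and integrating gives, for $t\ge\max d_{ij}$,

$$
\sum_ix_i(t)-D=\sum_{i,j}a_{ij}\int_{t-d_{ij}}^t\big(f_j'(x_j^0)-\hat\phi_j^i(s)\big)\,ds .
$$

If the held values tend to $\lambda$, the mismatch tends to $\sum_{i,j}a_{ij}d_{ij}(f_j'(x_j^0)-\lambda)$, which is nonzero in general.

## 3. The Delay-Independent One-to-One DET Strategy

In this section, an event on the link $i\to j$ starts an *exchange*: agent $i$ sends a price, and agent $j$ replies with an amount of resource.

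Fix $\delta>0$. Choose edge gains $a_{ij}=a_{ji}>0$ and a number $\theta>0$ with

$$
\sum_{j\in\mathcal N_i}a_{ij}\le\frac1{2L_i},\qquad\theta\le\frac1{2m}. \tag{3}
$$

For example, take $a_{ij}=1/(2\max\{|\mathcal N_i|L_i,|\mathcal N_j|L_j\})$ and $\theta=1/n^2$.

Let $P_i\subseteq\mathcal N_i$ be the set of neighbors whose reply agent $i$ awaits, and let $p_{ij}$ be the price it sent to $j\in P_i$. With $s_i=(f_i')^{-1}$, define the *working price* $\phi_i$ by

$$
x_i=g_i(\phi_i)+\sum_{j\in P_i}a_{ij}p_{ij},\qquad g_i(w)=s_i(w)-w\sum_{j\in P_i}a_{ij}. \tag{4}
$$

The function $g_i$ is Lipschitz, and (3) gives

$$
\frac1{2L_i}\le g_i'\le\frac1\mu-\sum_{j\in P_i}a_{ij}\quad\text{almost everywhere}. \tag{5}
$$

Thus (4) has a unique solution, which depends only on local data. If $P_i=\emptyset$, it is the marginal cost $f_i'(x_i)$.

Let $\hat\phi_{ij}$ be the price that $i$ last put in a reply to $j$, and $r_{ij}$ the price that $i$ last read in a reply from $j$. Both start at zero. The measurement error is

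$$
e_{ij}=\max\{|\phi_i-\hat\phi_{ij}|,\ |\phi_i-r_{ij}|\}.
$$

The link $i\to j$ is *ready* if $j\notin P_i$ and its last triggering instant, if any, lies at least $\tau_{ij}$ in the past. It is triggered as soon as

$$
i\to j\text{ is ready}\quad\text{and}\quad e_{ij}^2\ge\Gamma_{ij}. \tag{6}
$$

The internal dynamic variable obeys

$$
\dot\Gamma_{ij}=-\psi_{ij}\Gamma_{ij},\qquad\Gamma_{ij}^+=\Gamma_{ij}+c_{ij}q^2\ \text{ when } i\text{ replies to }j\text{ with amount }q. \tag{7}
$$

**Algorithm 1. Delay-independent one-to-one DET algorithm**

Start with $x=x^0$ and all $P_i$ empty. Each agent keeps $\phi_i$ equal to the solution of (4).

- **Trigger.** When (6) holds, agent $i$ sets $p_{ij}=\phi_i$, adds $j$ to $P_i$, and sends the request $p_{ij}$.
- **Answer.** On receiving the request, agent $j$ computes
$$q=\operatorname{sat}_{\theta\delta}\big(\tfrac12a_{ij}(\phi_j-p_{ij})\big)$$
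and subtracts $q$ from $x_j$. It stores its new working price as $\hat\phi_{ji}$, updates $\Gamma_{ji}$ by (7), and replies with $(q,\hat\phi_{ji})$.
- **Completion.** On receiving the reply, agent $i$ adds $q$ to $x_i$, removes $j$ from $P_i$, and stores the reported price as $r_{ij}$.

**Remark 2.** Equation (4) is what makes stale prices harmless. While a request is outstanding, a part $a_{ij}$ of the agent's sensitivity to price is frozen at the quoted value. The neighbor trades only with this frozen part, for which the quote is still exact.

**Theorem 1.** *Let Assumptions 1–3 and (3) hold. Take any $\tau_{ij},\psi_{ij},\Gamma_{ij}(0)>0$ and $c_{ij}\ge0$. Then Algorithm 1 has the following properties.*

*(a) Triggering instants on $i\to j$ are at least $\tau_{ij}$ apart, and each causes two messages. In particular, there is no Zeno behavior.*

*(b) The algorithm is $\delta$-safe. If all delays are zero, then $\sum_ix_i(t)=D$ for all $t$.*

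*(c) For every delay pattern, $x(t)\to x^*$.*

*(d) If all delays are at most $h$, then for every $\varepsilon>0$,*

$$
T_\varepsilon\le C\Big(3h+\bar\tau+\frac1\psi\Big)\Big(1+\frac{R_0}\delta+\ln^+\frac\delta\varepsilon\Big). \tag{8}
$$

*Here $\bar\tau=\max\tau_{ij}$, $\psi=\min\psi_{ij}$ and $R_0=\|x^0-x^*\|_1+(\sum_{i,j}\Gamma_{ij}(0))^{1/2}$. The constant $C$ depends only on $n,m,\mu,L,\theta$ and the $a_{ij},c_{ij}$.*

**Proof.** **(i) Inter-event times and safety.** Part (a) follows from the definition of a ready link. Every answer and completion preserves

$$
\sum_ix_i+\sum_{\text{replies in transit}}q=D. \tag{9}
$$

At most $2m$ replies are in transit, and each has $|q|\le\theta\delta$. This proves (S1), and it gives exact balance when the delays vanish. If $x^0$ is optimal, all working prices remain $\lambda$ and every $q$ is zero. This proves (S2).

**(ii) A Lyapunov function.** Give each pending exchange a *link price*. It is $v_{ij}=p_{ij}$ while the request travels, and $v_{ij}=p_{ij}+q/a_{ij}$ while the reply travels. Define

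$$
V=\sum_i\int_\lambda^{\phi_i}(w-\lambda)g_i'(w)\,dw+\frac12\sum_i\sum_{j\in P_i}a_{ij}(v_{ij}-\lambda)^2,\qquad H=V+\eta\sum_{i,j}\Gamma_{ij},
$$

where $\eta=\min_{i,j}(1+4a_{ij}c_{ij})^{-1}$. We examine the three events of an exchange on $i\to j$, writing $a=a_{ij}$.

At a *trigger*, $\phi_i$ still solves (4), and $g_i'$ decreases by $a$. The integral loses $a(\phi_i-\lambda)^2/2$, which equals the new link term. Thus $H$ is unchanged.

At an *answer*, put $z=\phi_j-p_{ij}$. Then $q$ has the sign of $z$ and $q^2/a\le qz/2$. Since $g_j(\phi_j)-g_j(\phi_j^+)=q$, the difference $\phi_j-\phi_j^+$ also has this sign, and

$$
|\phi_j-\phi_j^+|\le2L_j|q|\le|q|/a\le|z|/2 .
$$

Hence both $\phi_j^+$ and $v_{ij}^+$ lie between $p_{ij}$ and $\phi_j$. Because $g_j$ is increasing, the integral changes by at most $-q(\phi_j^+-\lambda)$. The link term changes by $q(p_{ij}-\lambda)+q^2/(2a)$. Therefore

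$$
V^+-V\le-qz+\frac{3q^2}{2a}\le-\frac{qz}4 .
$$

The jump of $\eta\Gamma_{ji}$ is at most $q^2/(4a)\le qz/8$, so

$$
H-H^+\ge\frac{qz}8=\min\Big\{\frac{az^2}{16},\frac{\theta\delta|z|}8\Big\}\ge\frac{q^2}{4a}. \tag{10}
$$

At a *completion*, write $v=v_{ij}$ and let $g_i$ denote the function before the event. Subtracting the two instances of (4) gives

$$
g_i(\phi_i^+)-g_i(\phi_i)=a(v-\phi_i^+).
$$

Hence $\phi_i^+$ lies between $\phi_i$ and $v$. Using this identity and $g_i'\ge1/(2L_i)\ge a$, we obtain

$$
\begin{aligned}
H^+-H&=\int_{\phi_i}^{\phi_i^+}(w-\lambda)g_i'(w)\,dw+\frac a2\big[(\phi_i^+-\lambda)^2-(v-\lambda)^2\big]\\
&=\int_{\phi_i}^{\phi_i^+}(w-\phi_i^+)g_i'(w)\,dw-\frac a2(v-\phi_i^+)^2\\
&\le-\frac a2\big[(\phi_i^+-\phi_i)^2+(v-\phi_i^+)^2\big]\le-\frac a4(v-\phi_i)^2 .
\end{aligned} \tag{11}
$$

Between events, $\dot H=-\eta\sum\psi_{ij}\Gamma_{ij}$. Thus $H$ is nonincreasing. Since the $\Gamma_{ij}$ jump only upward and $1-e^{-1}>1/2$,

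$$
H(t)-H(t+1/\psi)\ge\frac\eta2\sum_{i,j}\Gamma_{ij}(t). \tag{12}
$$

**(iii) Bounds in terms of $H$.** Equations (4) and (9), together with $\sum_is_i(\lambda)=D$, yield

$$
\sum_i\big(g_i(\phi_i)-g_i(\lambda)\big)+\sum_i\sum_{j\in P_i}a_{ij}(v_{ij}-\lambda)=0 .
$$

So $\lambda$ lies between the smallest and the largest of the working and link prices. If $R$ is the difference of these two extremes, (5) gives

$$
\frac1{4L}\sum_i(\phi_i-\lambda)^2+\frac12\sum_i\sum_{j\in P_i}a_{ij}(v_{ij}-\lambda)^2\le V\le\frac{nR^2}{2\mu}. \tag{13}
$$

Moreover,

$$
x_i-x_i^*=g_i(\phi_i)-g_i(\lambda)+\sum_{j\in P_i}a_{ij}(v_{ij}-\lambda)-\sum_{\text{replies in transit to }i}q .
$$

By (10), a reply created after time $s$ has $q^2\le4a_{ij}H(s)$. Consequently, for a constant $C_1$,

$$
\|x(t)-x^*\|_1\le C_1\sqrt{H(s)} \tag{14}
$$

whenever $t\ge s$ and all replies created up to time $s$ have arrived by time $t$.

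**(iv) Progress.** Fix $t_0\ge0$. Choose $t_1\ge t_0+\bar\tau$ so that all exchanges pending at $t_0$ are complete by $t_1$. Choose $t_2\ge t_1$ so that all requests sent up to $t_1$ are answered by $t_2$. Put $t_3=t_2+1/\psi$ and $\Omega=H(t_0)-H(t_3)$.

Suppose that $V(t_0)>0$. There are at most $n+2m$ working and link prices at $t_0$. By (13), two consecutive ones in sorted order are separated by a gap of width

$$
\omega\ge\frac{\sqrt{2\mu V(t_0)/n}}{n+2m}.
$$

Call a price *low* or *high* according to its side of this gap. Call an answer or a completion *mixed* if the working price and the link price involved have different types. By (ii), until the first mixed event every price keeps its type, and a new link price has the type of the requesting agent.

If a mixed event occurs in $(t_0,t_2]$, then (10) or (11) gives

$$
\Omega\ge\min\{a_{\min}\omega^2/16,\ \theta\delta\omega/8\},
$$

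where $a_{\min}$ is the smallest gain.

Suppose that no mixed event occurs. Each link price present at $t_0$ then has the type of its requesting agent, since its completion is not mixed. Both types therefore occur among the agents, and some edge $\{i,j\}$ joins different types. Neither direction of this edge is triggered in $(t_0,t_1]$, because the answer would be a mixed event.

At $t_1$, both directions are thus ready and fail the inequality in (6). Also $r_{ij}=\hat\phi_{ji}$, since no exchange is pending on $i\to j$. Hence, at $t_1$,

$$
\omega\le|\phi_i-r_{ij}|+|\hat\phi_{ji}-\phi_j|\le\sqrt{\Gamma_{ij}}+\sqrt{\Gamma_{ji}} .
$$

Applying (12) at $t_1$ gives $\Omega\ge\eta\omega^2/4$.

In both cases, $\Omega\ge\rho_1\min\{V(t_0),\delta\sqrt{V(t_0)}\}$ for a constant $\rho_1>0$, and this is trivial if $V(t_0)=0$. Applying (12) at $t_0$ also gives $\Omega\ge(H(t_0)-V(t_0))/2$. One of $V$ and $H-V$ is at least $H/2$. Thus

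$$
\Omega\ge\rho\min\{H(t_0),\delta\sqrt{H(t_0)}\},\qquad\rho=\min\{\rho_1/2,\,1/4\}.
$$

For $Y=\sqrt H$, it follows that

$$
Y(t_3)\le Y(t_0)-\frac\rho2\min\{Y(t_0),\delta\}. \tag{15}
$$

The constants $\rho$ and $C_1$ depend only on the quantities listed in (d).

**(v) Convergence and rate.** By Assumption 3, a finite $t_3$ exists for every $t_0$. Iterating (15) gives $H(t)\to0$, and (14) proves (c).

If the delays are at most $h$, take $t_1=t_0+\bar\tau+2h$ and $t_2=t_1+h$. Each application of (15) then takes time $3h+\bar\tau+1/\psi$. Before the first event,

$$
V=F(x^0)-F(x^*)\le\tfrac L2\|x^0-x^*\|_1^2,
$$

so $Y(0)$ is at most a constant times $R_0$. After $\lceil2Y(0)/(\rho\delta)\rceil$ applications we have $Y\le\delta$. Each further application multiplies $Y$ by at most $1-\rho/2$. Using (14) with $s=t-h$ proves (8). ∎

**Remark 3.** For quadratic costs and zero delays, Theorem 1 gives the convergence, exact balance and absence of Zeno behavior obtained in [1]. It adds an exponential rate and prescribed inter-event times. The gains must satisfy (3), but the trigger parameters are free. Unlike in [1], the allocation moves in steps, each of size at most $\theta\delta$.

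## 4. The Transport-Optimal DET Strategy

In this section, we show that the term $1/\delta$ in (8) is unavoidable and determine its best coefficient.

**Theorem 2.** *Let Assumptions 1–3 hold, and consider any $\delta$-safe algorithm with $\delta>0$. In every run and for every $\varepsilon>0$,*

$$
Q_\varepsilon\ge\frac{W-\varepsilon\Delta/2}\delta-\Delta. \tag{16}
$$

*The same bound holds for $T_\varepsilon$ in every run in which each message on an edge $e$ takes time at least $\ell_e$. A $0$-safe algorithm never changes the allocation.*

**Proof.** Let $\delta\ge0$. Fix the costs, a run and a time $T$. For each agent, list the messages received by time $T$ in the order in which they were processed.

**(i) Truncated runs.** Keep the history of agent $i$ up to just before its $(k+1)$-th reception, and let it receive nothing more until after $T$. Denote its resulting allocation at time $T$ by $X_i(k)$. When $k$ is the length of its list, $X_i(k)=x_i(T)$.

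We claim that $X_i(0)=x_i^0$. Replace the cost of each $j\ne i$ by

$$
w\mapsto\tfrac\mu2(w-x_j^0)^2+f_i'(x_i^0)w .
$$

For these costs, $x^0$ is optimal. If nothing is delivered by time $T$, agent $i$ cannot distinguish the two instances. The claim follows from (S2).

Call $(k_1,\dots,k_n)$ *closed* if, for every $i$, each of the first $k_i$ messages on its list was sent when its sender $j$ had received at most $k_j$ messages. For a closed vector, deliver these messages at their original times and in their original order. Deliver all other messages after $T$.

This is a valid run. Indeed, by induction over the original order of events, every retained message is sent from an unchanged local history. The allocation at time $T$ is $(X_i(k_i))_i$, so (S1) gives

$$
\Big|\sum_iX_i(k_i)-D\Big|\le\delta\quad\text{for every closed vector}. \tag{17}
$$

**(ii) Depths.** Define the *depth* of a listed message on an edge $e$ as $\ell_e$ plus the largest depth of a message that its sender had received before sending it. An empty maximum is zero. Let $\Lambda(T)$ be the largest depth of a listed message.

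For $\sigma\in\mathbb R$, let $k_i(\sigma)$ be the length of the longest initial segment of the list of $i$ in which all depths are at most $\sigma$. The step function $Z_i(\sigma)=X_i(k_i(\sigma))$ satisfies

$$
Z_i(\sigma)=x_i^0\ \text{ for }\sigma\le0,\qquad Z_i(\sigma)=x_i(T)\ \text{ for }\sigma\ge\Lambda(T). \tag{18}
$$

If $|\sigma_i-\sigma_j|\le\ell_{ij}$ on every edge, then $(k_i(\sigma_i))_i$ is closed. To see this, take a retained message from $j$ to $i$. Everything that $j$ had received before sending it has depth at most $\sigma_i-\ell_{ij}\le\sigma_j$. Those messages form an initial segment of the list of $j$, so there are at most $k_j(\sigma_j)$ of them.

**(iii) Averaging.** Let $u$ satisfy the constraints of the maximum in (1). For every $s\in\mathbb R$, step (ii) applies to both $\sigma_i=s+u_i$ and $\sigma_i=s-u_i$. By (17), the function

$$
J(s)=\sum_i\big[Z_i(s+u_i)-Z_i(s-u_i)\big]
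$$

satisfies $|J(s)|\le2\delta$. By (18), it vanishes outside $[-\Delta/2,\Lambda(T)+\Delta/2]$, and

$$
\int_{\mathbb R}J(s)\,ds=2\sum_iu_i\big(x_i(T)-x_i^0\big).
$$

Therefore

$$
|u^\top(x(T)-x^0)|\le\delta\big(\Lambda(T)+\Delta\big). \tag{19}
$$

All sufficiently small vectors $u$ are admissible, so $\delta=0$ forces $x(T)=x^0$. For $\delta>0$, choose $u$ optimal in (1) for $b=x^0-x^*$. Then

$$
W\le\delta\big(\Lambda(T)+\Delta\big)+\tfrac\Delta2\|x(T)-x^*\|_1 .
$$

The number $\Lambda(T)$ is the total length of a chain of distinct messages, so it is at most the communication cost up to $T$. If every delay is at least the edge length, induction shows that each depth is at most the arrival time, and so $\Lambda(T)\le T$.

If $T_\varepsilon<\infty$, let $T$ decrease to $T_\varepsilon$. No message is sent in $(T_\varepsilon,T]$ once $T$ is close enough, and both bounds follow. If $T_\varepsilon=\infty$, they are trivial. ∎

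**Remark 4.** The proof does not assume that messages carry resource. Agents may change their allocations in any way, including at agreed clock times. A condition such as (S2) is needed for a bound on each instance, since otherwise the agents could jump together to a fixed guess for $x^*$. There is no conflict with [8–10], where balance is required only for restricted delays.

Algorithm 1 has the right order in $\delta$. Its constant can be larger than $W$, because it divides the tolerance among all links and need not use shortest routes. We now precede it by a finite stage that removes both losses. The agents need their labels, the lengths of their own edges, and $n$, $L$ and $\delta$.

**Algorithm 2. Transport-optimal DET algorithm**

Let $0<\delta\le1$, $K=\lceil\delta^{-2/3}\rceil$ and $\kappa=K^{-1/2}$.

1. **Planning.** Start from $y^0=0$ and write $\xi^k=x^0-By^k$. For $k=0,\dots,K-1$, agent $i$ sends $(k,f_i'(\xi_i^k))$ to its neighbors and waits for their messages numbered $k$, as in a synchronizer [18]. Both ends of an edge $e$ oriented from $i$ to $j$ then compute
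$$
y_e^{k+1}=\operatorname{soft}_{\kappa\ell_e/(nL)}\Big(y_e^k+\frac{f_i'(\xi_i^k)-f_j'(\xi_j^k)}{nL}\Big).
$$
These computations do not change $x$.

2. **Transfer.** The agents take turns in the order $1,\dots,n$. Agent $i$ begins once it has finished planning and, if $i>1$, has received notice $i-1$. For each edge $e$ on which $y^K$ flows out of $i$, it splits $|y_e^K|$ into $\lceil|y_e^K|/(2\delta)\rceil$ equal lots. It handles all its lots one at a time. For a lot of size $\nu$ destined for $j$:
   - agent $i$ subtracts $\nu/2$ from $x_i$ and sends $\nu$;
   - on receipt, agent $j$ adds $\nu$ to $x_j$ and acknowledges;
   - on receiving the acknowledgment, agent $i$ subtracts the remaining $\nu/2$.

   Agent $i$ then issues notice $i$, which every agent forwards once to all its neighbors.

3. **DET stage.** Agent $n$ starts Algorithm 1 when it issues notice $n$. Every other agent starts on first receiving that notice or a request of Algorithm 1. Each starts from its current allocation, with $\Gamma_{ij}=\delta^2$. The remaining parameters are as in Theorem 1 and do not depend on $\delta$.

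**Theorem 3.** *Under Assumptions 1–3 and for $0<\delta\le1$, Algorithm 2 is $\delta$-safe, has no Zeno behavior, and satisfies $x(t)\to x^*$ for every delay pattern. If each message on an edge $e$ takes time at most $\ell_e$, then for every $\varepsilon>0$,*

$$
\max\{T_\varepsilon,Q_\varepsilon\}\le\frac W\delta+C'\Big(\delta^{-2/3}+\ln^+\frac\delta\varepsilon\Big). \tag{20}
$$

*The constant $C'$ depends on the instance and the fixed parameters, but not on $\delta$, $\varepsilon$ or the delays. In particular, when the delays equal the edge lengths,*

$$
\lim_{\delta\to0}\delta T_\delta=\lim_{\delta\to0}\delta Q_\delta=W,
$$

*and no family of $\delta$-safe algorithms has a smaller lower limit in either measure.*

**Proof.** **(i) Safety and convergence.** During the transfer stage, only one lot is in progress in the network. The mismatch takes the successive values $-\nu/2$, $\nu/2$ and $0$, where $\nu\le2\delta$. When notice $n$ is issued, the allocation equals the feasible vector $\xi^K$.

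From that moment, regard the variables of an agent that has not yet started the DET stage as frozen at their initial values. Steps (i)–(iii) of the proof of Theorem 1 remain valid, except that (12) applies only after all agents have started. That happens after a finite time, and (15) holds from then on. This proves (S1) and convergence.

The first two stages use finitely many messages, so there is no Zeno behavior. If $x^0$ is optimal, every $y^k$ is zero, and (S2) follows as in Theorem 1.

**(ii) Quality of the plan.** We use the following result [19, Theorem 3.1]. Let $\Psi$ be the sum of a convex function with $M$-Lipschitz gradient and a continuous convex function, and let $\bar y$ minimize $\Psi$. Then $K$ proximal gradient steps of size $1/M$ give

$$
\Psi(y^K)-\Psi(\bar y)\le\frac{M\|y^0-\bar y\|_2^2}{2K}.
$$

The planning stage is this iteration for $\Psi(y)=F(x^0-By)+\kappa\|y\|_\ell$. We may take $M=nL$, because the Laplacian $BB^\top$ has norm at most $n$.

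Since $F(x^0-By)\ge F(x^*)$, the function $\Psi$ is coercive and has a minimizer $\bar y$. Comparison with an optimal flow in (1) gives $\Psi(\bar y)\le F(x^*)+\kappa W$. Hence $\|\bar y\|_\ell\le W$ and $\|\bar y\|_2\le W/\ell_{\min}$. With $A=nLW^2/(2\ell_{\min}^2)$, we obtain

$$
F(\xi^K)-F(x^*)+\kappa\|y^K\|_\ell\le\kappa W+A\kappa^2. \tag{21}
$$

Let $E=\|\xi^K-x^*\|_1$. Strong convexity and feasibility give $F(\xi^K)-F(x^*)\ge\mu E^2/(2n)$. For an optimal $u$ in (1),

$$
W=u^\top By^K+u^\top(\xi^K-x^*)\le\|y^K\|_\ell+\Delta E/2 .
$$

Thus (21) implies $\mu E^2/(2n)\le\kappa\Delta E/2+A\kappa^2$. We conclude that

$$
\|y^K\|_\ell\le W+A\kappa,\qquad E=O(\kappa). \tag{22}
$$

**(iii) Time and communication.** Suppose that the delays are at most the edge lengths. Planning ends by time $K\ell_{\max}$ and costs $2K\sum_e\ell_e$. The duration and the cost of all lots are each at most

$$
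\sum_e2\ell_e\Big\lceil\frac{|y_e^K|}{2\delta}\Big\rceil\le\frac W\delta+\frac{A\kappa}\delta+2\sum_e\ell_e .
$$

The notices take time at most $n\Delta$ and cost at most $2n\sum_e\ell_e$.

When notice $n$ is issued, (22) gives $\sqrt H=O(\kappa+\delta)$, and $H$ does not increase afterward. By step (v) of the proof of Theorem 1, the DET stage settles within a further time

$$
O\big(1+\kappa/\delta+\ln^+(\delta/\varepsilon)\big).
$$

Its cost during that time has the same order, because the $\tau_{ij}$ are fixed and positive. Finally, $K\le2\delta^{-2/3}$ and $\kappa/\delta\le\delta^{-2/3}$. Adding the contributions proves (20).

For $\varepsilon=\delta$ and delays equal to the edge lengths, Theorem 2 gives $\min\{T_\delta,Q_\delta\}\ge W/\delta-3\Delta/2$ for every $\delta$-safe algorithm. The last assertion follows. ∎

**Remark 5.** The lengths affect only the performance of Algorithm 2. If the actual delays exceed them, safety and convergence are retained. We do not claim that the two lower-order terms in (20) are optimal.

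## 5. Numerical Example

We evaluate the bounds on the example of [1]. All figures are calculated directly, without simulation. The graph is the cycle $1,2,3,4$ with unit lengths, so $\Delta=2$. The marginal costs are

$$
f_1'(w)=w+3,\quad f_2'(w)=3w+4,\quad f_3'(w)=6w+5,\quad f_4'(w)=2w+2 .
$$

With $D=145$ and $x^0=(30,25,40,50)$, we find

$$
\lambda=\tfrac{907}{12},\qquad x^0-x^*=\tfrac1{72}(-3066,\ 82,\ 2033,\ 951).
$$

Send $2033/72$ on $3\to2$, $2115/72$ on $2\to1$, and $951/72$ on $4\to1$. This flow has cost $5099/72$, and the potential $u=(-1,0,1,0)$ has the same value in (1). Hence $W=5099/72\approx70.82$.

Take $\delta=\varepsilon=0.01$. By Theorem 2, every $\delta$-safe algorithm sends at least $7079$ messages by its settling time, however short the actual delays are. Applied to the flow above, the transfer rule of Algorithm 2 uses $1412+1469+661$ lots, that is, $7084$ messages. This count excludes planning, notices and the DET stage, and it assumes an exact plan. Theorem 3 shows that these effects are of lower order as $\delta\to0$.

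## 6. Conclusions

For scalar, smooth and strongly convex costs on a connected undirected graph, a one-to-one DET strategy solves the RAP from a feasible start under arbitrary finite delays. It has prescribed inter-event times and keeps the mismatch within any prescribed $\delta>0$. Among deterministic $\delta$-safe algorithms, the optimal time and communication cost for accuracy $\delta$ are both $(W+o(1))/\delta$ when the delays equal the edge lengths. Directed graphs, local capacity constraints and the optimal lower-order terms are not treated here.
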